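\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp bounds for weighted sums of Poisson, geometric and Pascal variables, motivated by Chv\'{a}tal's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chv\'{a}tal's theorem identifies the binomial variable with $n$ trials and integer mean that is least likely to be at most its mean. The analogous infimum is known for a single Poisson, geometric or Pascal variable. We solve the problem for sums of independent variables with arbitrary positive weights and unrelated parameters. Let $S$ be a sum of independent weighted negative binomial variables with means $\mu_i$ and shapes $r_i\geq 1$, the Poisson case being $r_i=\infty$. We prove that
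$P(S\leq t)\geq\prod_i(1+\mu_i/(r_it))^{-r_i}$ for all $t\geq E[S]$,
and that this is the exact infimum for every choice of shapes, means and such $t$. The bound also covers summands that are new worse than used in expectation ($r_i=1$) or nonnegative and infinitely divisible ($r_i=\infty$). For independent compound negative binomial summands with nonnegative jumps and arbitrary shapes $r_i>0$ of total $R$, we prove the sharp bound $P(S\leq t)\geq(1+E[S]/(Rt))^{-R}$ for $t\geq E[S]$.
\end{abstract}

\section{Introduction}

Write $B(n,p)$ for a binomial variable with $n$ trials and success probability $p$. The following statement was conjectured by Chv\'{a}tal. It was proved by Janson (2021) for large $n$, and by Sun (2021) and Barabesi et al. (2023) in general.

\medskip
{\bf Chv\'{a}tal's theorem.} Fix $n\geq 2$. Among $m=0,\ldots,n$, the integer nearest to $2n/3$ minimizes $P(B(n,m/n)\leq m)$.
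\medskip

Li, Xu and Hu (2023) raised the same question for other distributions. They showed that the infimum of $P(X\leq E[X])$ is $1/e$ in the Poisson family, $1/2$ in the geometric family, and $(r/(r+1))^r$ in the Pascal family of order $r=2,3$. Guo, Tao and Hu (2023) obtained the value $(r/(r+1))^r$ for the negative binomial family of any shape $r>0$. These results concern one variable, and their proofs rest on explicit formulas for its distribution function.

For sums, the relevant general results are Feige's inequality (Fu et al., 2026; Nie and Wei, 2026) and Samuels' inequality, proved by Ling (2026) and refined by Han and Nie (2026). Splitting a nonnegative infinitely divisible variable $S$ into many identically distributed pieces, one deduces from Samuels' inequality that
\begin{equation}\label{id}
P(S\leq t)\geq e^{-E[S]/t},\qquad t\geq E[S].
\end{equation}
This settles weighted sums of Poisson variables. For geometric, Pascal and negative binomial summands it gives only $1/e$ at the mean, whatever the shapes are.

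We find the sharp bounds for such sums. The summands are always independent, and the threshold satisfies $t\geq E[S]$. In Section 2 we treat weighted Poisson, geometric and Pascal summands, and more generally shapes $r_i\geq 1$. We determine the infimum of $P(S\leq t)$ for each prescribed list of shapes and means (Theorem \ref{main}). For example, any $n$ independent geometric variables $Y_i$ and any weights $w_i>0$ satisfy
$$
P\Big(\sum_{i=1}^n w_iY_i\leq \sum_{i=1}^n w_iE[Y_i]\Big)>\Big(\frac{n}{n+1}\Big)^n.
$$
In Section 3 we allow all shapes $r_i>0$ and arbitrary nonnegative jumps with finite mean, and determine the infimum for prescribed shapes and total mean (Theorem \ref{main2}). The theorem of Guo, Tao and Hu is the case of one summand, unit jumps and $t=E[S]$. As soon as one shape is finite, our bounds are strictly larger than (\ref{id}). For shapes below $1$, we obtain the finer bound of Section 2 only when all weights are equal (Remark \ref{open}).

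The proofs draw on several earlier ideas. Comparing an independent sum with a chain of weighted exponential sums by means of log-concavity is the approach of Vlassis and Thomas (2026) to Gaffke's conjecture. Our version is an exact merging identity, related to the monotonicity theorem of Efron (1965). Lemma \ref{one} uses the method of differentiating in the weights due to Bock et al. (1987); see also Sz\'{e}kely and Bakirov (2003). Section 3 follows the pair $P(S\leq t)$, $E[(t-S)_+]$, as Han and Nie (2026) do, but along a semigroup interpolation of the kind used by Houdr\'{e} et al. (1998). Neither Feige's nor Samuels' inequality is used in the proofs.

\section{The Poisson, geometric and Pascal distributions}

For $r>0$ and $0<p<1$, let $NB(r,p)$ be a negative binomial variable of shape $r$:
$$
P(NB(r,p)=k)=\binom{r+k-1}{k}p^r(1-p)^k,\qquad k=0,1,\ldots.
$$
Its mean is $r(1-p)/p$. For integer $r$, the variable $B^*(r,p):=r+NB(r,p)$ is a Pascal variable, and $r=1$ gives a geometric one. We regard Poisson variables as having shape $r=\infty$, and read $(1+x/r)^{-r}$ as $e^{-x}$ in that case.

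A nonnegative variable $X$ with finite positive mean is \emph{new worse than used in expectation} (NWUE) if
\begin{equation}\label{nwue}
E[(X-z)_+]\geq E[X]\,P(X>z),\qquad z\geq 0.
\end{equation}
An example is a compound geometric variable $X=J_1+\cdots+J_G$, where $G=NB(1,p)$ and the $J_k\geq0$ are i.i.d., independent of $G$, with finite positive mean (cf. Brown, 1990). Indeed, given $X>z$, the terms that come after the first passage above $z$ add up to a copy of $X$.

Our first result is the following.

\begin{thm}\label{main}
Let $X_1,\ldots,X_n$ be independent nonnegative variables with means $\mu_i\in(0,\infty)$, and let $S=X_1+\cdots+X_n$. Suppose that each $i$ satisfies one of the following:
\begin{itemize}
\item[(a)] $1\leq r_i<\infty$ and $X_i=w_iNB(r_i,p_i)$ for some $w_i>0$;
\item[(b)] $r_i=1$ and $X_i$ is NWUE;
\item[(c)] $r_i=\infty$ and $X_i$ is infinitely divisible.
\end{itemize}
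Then
\begin{equation}\label{prod}
P(S\leq t)\geq\prod_{i=1}^n\Big(1+\frac{\mu_i}{r_it}\Big)^{-r_i},\qquad t\geq E[S].
\end{equation}
Fix the $r_i$, the $\mu_i$ and $t\geq\sum_i\mu_i$. Among weighted sums of independent negative binomial and Poisson variables with these shapes and means, the right side is the infimum of $P(S\leq t)$, and it is not attained.
\end{thm}

\begin{cor}\label{pascal}
Fix positive integers $r_1,\ldots,r_n$ with sum $R$. Let $S=\sum_iw_iB^*(r_i,p_i)$, with independent summands. Then
$$
\inf_{w_i>0,\ 0<p_i<1}P(S\leq E[S])=\Big(\frac{R}{R+1}\Big)^R,
$$
and the infimum is not attained.
\end{cor}

We realize the summands as birth chains stopped at random times. A single chain is estimated in Subsection 2.1, and Subsection 2.2 shows that a sum of chains is a mixture of single chains. Subsection 2.3 handles NWUE summands, and Subsection 2.4 finishes the proofs.

Throughout, $\xi,\xi',\xi'',\xi_1,\xi_2,\ldots$ are standard exponential variables, and $\Gamma_r$ is a gamma variable of shape $r$ and scale $1$. Each is independent of everything else. Call $\Lambda$ \emph{admissible} if it is a finite, nonempty sum of independent variables $\theta\Gamma_r$ with $\theta>0$ and $r\geq1$. Since convolution preserves log-concavity, such a $\Lambda$ has a bounded log-concave density, positive on $(0,\infty)$.

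A \emph{step sequence} is a sequence $a=(a_j)_{j\geq1}$ of real numbers with $\inf_ja_j>0$. Put $T_k=a_1\xi_1+\cdots+a_k\xi_k$ and $T_0=0$, and define the \emph{chain}
$$
X(a,\Lambda):=a_1+\cdots+a_N,\qquad N:=\max\{k\geq 0:T_k\leq\Lambda\}.
$$
If $a_j=w$ for all $j$, then given $\Lambda$ the variable $N$ is Poisson with mean $\Lambda/w$. Hence
\begin{equation}\label{nbchain}
X(a,\theta\Gamma_r)\overset{d}{=}w\,NB\Big(r,\frac{w}{w+\theta}\Big),
\end{equation}
and this variable has mean $r\theta$.

We need two elementary facts. Let $V$ have a bounded density $f$, and let $c\neq0$. The density $f_c(x)=E[f(x-c\xi)]$ of $V+c\xi$ is Lipschitz, and
\begin{equation}\label{ode}
f=f_c+cf_c'
\end{equation}
almost everywhere, and everywhere if $f$ is continuous. For $c>0$ we also have
\begin{equation}\label{cross}
P(V\leq0<V+c\xi)=\int_{-\infty}^0e^{x/c}f(x)\,dx=cf_c(0).
\end{equation}

\subsection{Case of one chain}

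\begin{lem}\label{one}
Let $\Lambda$ be admissible and $t\geq E[\Lambda]$. Then $P(X(a,\Lambda)\leq t)\geq E[e^{-\Lambda/t}]$ for every step sequence $a$.
\end{lem}

\noindent{\bf Proof.} Let $k$ be the first index with $A:=a_1+\cdots+a_k>t$. Then $P(X(a,\Lambda)\leq t)$ equals
$$
\pi(a_1,\ldots,a_k):=P(T_k>\Lambda).
$$
Since $P(A\xi>\Lambda)=E[e^{-\Lambda/A}]\geq E[e^{-\Lambda/t}]$, it suffices to show that $\pi\geq P(A\xi>\Lambda)$ whenever $a_1,\ldots,a_k$ are positive with sum $A\geq E[\Lambda]$. This is trivial for $k=1$.

Let $k\geq2$. By symmetry we may assume that $a_1$ is the largest weight. Let $h$ be the density of
$$
V:=T_k+a_1\xi'+a_k\xi''-\Lambda.
$$
It is log-concave and continuously differentiable. We differentiate $\pi$ under the expectation and use $E[\xi\varphi(\xi)]=E[\varphi(\xi+\xi')]$. This shows that $\partial\pi/\partial a_j$ is the density of $T_k+a_j\xi'-\Lambda$ at $0$. By (\ref{ode}),
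\begin{equation}\label{schur}
\frac{\partial\pi}{\partial a_1}-\frac{\partial\pi}{\partial a_k}
=\big(h(0)+a_kh'(0)\big)-\big(h(0)+a_1h'(0)\big)=-(a_1-a_k)h'(0).
\end{equation}

We claim that $h'(0)\geq0$. Write $V=\sum_lc_l\Gamma_{\rho_l}$ with independent terms and $c_l\neq 0$, so that $\max_lc_l=a_1$. Let $h_l$ be the density of $V+c_l\xi$. The identity $E[\Gamma_\rho\varphi(\Gamma_\rho)]=\rho E[\varphi(\Gamma_\rho+\xi)]$ gives
\begin{equation}\label{bias}
xh(x)=\sum_l\rho_lc_lh_l(x).
\end{equation}
Let $M$ be a maximum point of $h$, and put $\omega_l=\rho_l(1-h_l(M)/h(M))$. As $h_l(M)$ is an average of values of $h$, we have $\omega_l\geq0$. Differentiating (\ref{bias}) at $M$, and using $h'(M)=0$ and $c_lh_l'=h-h_l$, we get $\sum_l\omega_l=1$. Evaluating (\ref{bias}) at $M$ then gives
$$
E[V]-M=\sum_lc_l\omega_l\leq a_1.
$$
Thus $M\geq A+a_k-E[\Lambda]>0$. Since $h$ is nondecreasing on $(-\infty,M]$, the claim follows.

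Now replace $(a_1,a_k)$ by $(a_1+s,a_k-s)$, and let $s$ increase from $0$ to $a_k$. The sum of the weights is unchanged and the first weight remains the largest. By (\ref{schur}) and the claim, $\pi$ does not increase. In the limit only $k-1$ weights remain, and induction on $k$ finishes the proof.\qed

\subsection{Case of two chains}

\begin{lem}\label{merge}
Let $a,b$ be step sequences and $\Lambda,\Lambda'$ independent admissible variables. There is a random step sequence $c$, independent of everything else, such that
$$
X(a,\Lambda)+X(b,\Lambda')\overset{d}{=}X(c,\Lambda+\Lambda'),
$$
where the two chains on the left are independent.
\end{lem}

\noindent{\bf Proof.} Let $T_i,N$ belong to the first chain and $T_j',N'$ to the second. Let $u_i$ and $v_j$ be the densities of $T_i-\Lambda$ and $T_j'-\Lambda'$. All of them are bounded and log-concave, and $u_0,v_0$ vanish on $(0,\infty)$. For $i,j\geq1$, the functions $u_i,v_j$ are Lipschitz and strictly positive on $\mathbb R$, and tend to $0$ at $\pm\infty$. By (\ref{ode}) and (\ref{cross}),
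\begin{gather}
u_{i-1}=u_i+a_iu_i',\qquad v_{j-1}=v_j+b_jv_j'\qquad\text{a.e.},\label{rec}\\
P(N=i-1,\,N'=j-1)=a_ib_ju_i(0)v_j(0).\label{target}
\end{gather}
For $(i,j)\neq(0,0)$ define
$$
H_{i,j}=\int_{-\infty}^\infty u_i(x)v_j(-x)\,dx,\quad
G_{i,j}=\int_{-\infty}^0u_i(x)v_j(-x)\,dx,\quad
\psi_{i,j}=\frac{G_{i,j}}{H_{i,j}}.
$$
Here $H_{i,j}>0$ is the density of $T_i+T_j'-\Lambda-\Lambda'$ at $0$. Note that $\psi_{0,j}=1$ and $\psi_{i,0}=0$.

\emph{Step 1: monotonicity.} Let $i,j\geq1$. The number $\psi_{i,j}$ is the mass of $(-\infty,0)$ under the probability density proportional to $u_i(x)v_j(-x)$. Passing from $i$ to $i-1$ reweights this density by $1+a_i(\log u_i)'(x)$, which is nonincreasing in $x$. Passing from $j$ to $j-1$ reweights it by $1+b_j(\log v_j)'(-x)$, which is nondecreasing in $x$. Therefore
\begin{equation}\label{mono}
\psi_{i,j-1}\leq\psi_{i,j}\leq\psi_{i-1,j}.
\end{equation}

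\emph{Step 2: a random lattice path.} Let $U$ be uniform on $(0,1)$. Build a path starting at $(0,0)$, together with the sequence $c$, as follows. From $(i-1,j-1)$, move to $(i,j-1)$ and append $a_i$ to $c$ if $U<\psi_{i,j}$. Otherwise move to $(i-1,j)$ and append $b_j$. By (\ref{mono}) and induction on $i+j$, the path visits $(i-1,j-1)$ exactly when $\psi_{i,j-1}\leq U<\psi_{i-1,j}$. So it leaves this point by the step $a_i$ with probability $\psi_{i,j}-\psi_{i,j-1}$, and by the step $b_j$ with probability $\psi_{i-1,j}-\psi_{i,j}$.

\emph{Step 3: the stopping point.} Given $U$, the chain $X(c,\Lambda+\Lambda')$ moves along the path. Suppose that $(i-1,j-1)$ lies on the path. By (\ref{cross}), the chain stops there with probability $a_iH_{i,j-1}$ if the next step is $a_i$, and with probability $b_jH_{i-1,j}$ if it is $b_j$. The unconditional probability of stopping at $(i-1,j-1)$ is therefore
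\begin{align}
&(\psi_{i,j}-\psi_{i,j-1})a_iH_{i,j-1}+(\psi_{i-1,j}-\psi_{i,j})b_jH_{i-1,j}\nonumber\\
&\qquad=\psi_{i,j}\big(a_iH_{i,j-1}-b_jH_{i-1,j}\big)-\big(a_iG_{i,j-1}-b_jG_{i-1,j}\big).\label{mass}
\end{align}
By (\ref{rec}), for almost every $x$,
\begin{align*}
&a_iu_i(x)v_{j-1}(-x)-b_ju_{i-1}(x)v_j(-x)\\
&\qquad=(a_i-b_j)u_i(x)v_j(-x)-a_ib_j\frac{d}{dx}\big[u_i(x)v_j(-x)\big].
\end{align*}
Integrating over $\mathbb R$ and over $(-\infty,0)$, we obtain
\begin{align*}
a_iH_{i,j-1}-b_jH_{i-1,j}&=(a_i-b_j)H_{i,j},\\
a_iG_{i,j-1}-b_jG_{i-1,j}&=(a_i-b_j)G_{i,j}-a_ib_ju_i(0)v_j(0).
\end{align*}
Hence (\ref{mass}) equals (\ref{target}), and the stopping point has the law of $(N,N')$. If it is $(k,l)$, then $X(c,\Lambda+\Lambda')=a_1+\cdots+a_k+b_1+\cdots+b_l$. This proves the lemma.\qed

\subsection{Case of an NWUE summand}

\begin{lem}\label{disc}
Let $X$ be NWUE with mean $\theta$, let $\eta>0$, and let $K$ be a positive integer. Then $\min(\eta\lfloor X/\eta\rfloor,K\eta)$ is stochastically dominated by a finite mixture of the laws of chains $X(a,\theta\xi)$.
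\end{lem}

\noindent{\bf Proof.} Taking left limits in (\ref{nwue}) gives $E[\min(X,z)]+\theta P(X\geq z)\leq\theta$ for $z>0$. So the vector $s_k=P(X\geq k\eta)$, $1\leq k\leq K$, lies in the compact polytope defined by
$$
({\rm A}_k)\quad s_k\geq s_{k+1},\qquad\quad
({\rm B}_k)\quad\eta(s_1+\cdots+s_k)+\theta s_k\leq\theta\qquad(1\leq k\leq K),
$$
where $s_{K+1}=0$. It is enough to find, for each vertex $s$, a step sequence $a$ with $P(X(a,\theta\xi)\geq k\eta)\geq s_k$ for all $k\leq K$.

Let $m$ be the number of positive coordinates of the vertex; the case $m=0$ is trivial. Then $(s_1,\ldots,s_m)$ is a vertex of the same polytope with $K$ replaced by $m$, so at least $m$ of its $2m$ constraints are equalities. The constraint $({\rm A}_m)$ is strict. For $k<m$, equality in both $({\rm A}_k)$ and $({\rm B}_k)$ would violate $({\rm B}_{k+1})$. Thus, for each $k\leq m$, exactly one of $({\rm A}_k)$ and $({\rm B}_k)$ is an equality.

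Let $k_1<\cdots<k_d=m$ be the indices with equality in $({\rm B}_k)$, and put $k_0=0$, $s_0=1$ and $a_j=\eta(k_j-k_{j-1})$. Then $s_k$ is constant for $k_{j-1}<k\leq k_j$. Subtracting consecutive equalities gives $(a_j+\theta)s_{k_j}=\theta s_{k_{j-1}}$. With $a_j=\eta$ for $j>d$, we get
$$
s_{k_j}=\prod_{i\leq j}\frac{\theta}{\theta+a_i}=P(T_j\leq\theta\xi)=P(X(a,\theta\xi)\geq k_j\eta),\qquad 1\leq j\leq d,
$$
which is what we need.\qed

\subsection{The general case}

\noindent{\bf Proof of Theorem \ref{main}.} Consider first independent chains $X(a^{(i)},\Lambda_i)$ with $\Lambda_i=(\mu_i/r_i)\Gamma_{r_i}$ and $1\leq r_i<\infty$. By repeated use of Lemma \ref{merge}, their sum is a mixture of chains $X(c,\Lambda)$, where $\Lambda=\sum_i\Lambda_i$. Lemma \ref{one} gives, for $t\geq\sum_i\mu_i$,
\begin{equation}\label{chains}
P\Big(\sum_iX(a^{(i)},\Lambda_i)\leq t\Big)\geq E[e^{-\Lambda/t}]=\prod_i\Big(1+\frac{\mu_i}{r_it}\Big)^{-r_i}.
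\end{equation}
By (\ref{nbchain}), this proves (\ref{prod}) for summands of type (a).

The other types follow by approximation, because $P(S\leq t)\geq\limsup_mP(S_m\leq t)$ whenever $S_m\to S$ in distribution. For a summand of type (b), apply Lemma \ref{disc} with $\eta=2^{-m}$ and $K=4^m$, use (\ref{chains}), and let $m\to\infty$. A weighted Poisson variable is the limit, as $r\to\infty$, of variables of type (a) with the same weight and mean. The corresponding factor in (\ref{prod}) tends to $e^{-\mu_i/t}$. Finally, a summand of type (c) satisfies
$$
-\log E[e^{-\lambda X_i}]=\int_{[0,\infty)}\frac{1-e^{-\lambda y}}{y}\,Q_i(dy),\qquad\lambda\geq0,
$$
for a measure $Q_i$ of mass $\mu_i$, the integrand being $\lambda$ at $y=0$. Approximate $Q_i$ weakly by finitely supported measures on $(0,\infty)$ of the same mass. This exhibits $X_i$ as a limit of finite weighted sums of independent Poisson variables with total mean $\mu_i$, and (\ref{prod}) follows.

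For sharpness take $w>t$. Let $X_i=wNB(r_i,r_iw/(r_iw+\mu_i))$ if $r_i<\infty$, and let $X_i/w$ be Poisson with mean $\mu_i/w$ otherwise. Then
$$
P(S\leq t)=P(S=0)=\prod_i\Big(1+\frac{\mu_i}{r_iw}\Big)^{-r_i},
$$
which tends to the right side of (\ref{prod}) as $w\downarrow t$.

A weighted sum of integer-valued nonnegative variables takes only finitely many values in a bounded interval. So $P(S\leq t)=P(S\leq t')$ for some $t'>t$. The right side of (\ref{prod}) is strictly increasing in $t$, and hence equality is impossible for such sums.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{pascal}.} Subtracting $\sum_iw_ir_i$ from $S$ does not change $P(S\leq E[S])$ and leaves summands of type (a). Let $\mu$ be their total mean. By concavity of the logarithm,
$$
\sum_ir_i\log\Big(1+\frac{\mu_i}{r_i\mu}\Big)\leq R\log\Big(1+\frac1R\Big).
$$
Theorem \ref{main} now gives $P(S\leq E[S])>(R/(R+1))^R$. If all $w_i=1$ and all $p_i=p>R/(R+1)$, then $\mu<1$ and the probability is $p^R$. Let $p\downarrow R/(R+1)$.\qed

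\section{The negative binomial distribution}

The density of $\Gamma_r$ is not log-concave when $r<1$, so arbitrary shapes require a different argument. It also allows random jumps. For $i=1,\ldots,n$, let
$$
X_i=J_{i,1}+\cdots+J_{i,N_i},\qquad N_i=NB(r_i,p_i),\quad r_i>0,\quad 0<p_i<1,
$$
where $J_{i,1},J_{i,2},\ldots$ are nonnegative and identically distributed with mean $m_i\in(0,\infty)$. All the $N_i$ and $J_{i,k}$ are independent. Put
$$
S=\sum_iX_i,\qquad\mu=E[S],\qquad R=\sum_ir_i.
$$
This section is devoted to the following result.

\begin{thm}\label{main2}
For every $t\geq\mu$,
\begin{equation}\label{total}
P(S\leq t)\geq\Big(1+\frac{\mu}{Rt}\Big)^{-R}.
\end{equation}
For fixed $r_1,\ldots,r_n$, $\mu$ and $t\geq\mu$, the right side is the infimum of $P(S\leq t)$. In particular, for every $\kappa\geq1$, the infimum of $P(S\leq\kappa E[S])$ over the $p_i$ and the laws of the jumps is $(\kappa R/(\kappa R+1))^R$.
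\end{thm}

Let $q_i=1-p_i$. The generating function of $N_i$ is $\exp(r_i\sum_{k\geq1}q_i^k(z^k-1)/k)$. So $S$ is compound Poisson, with the finite L\'{e}vy measure
$$
\nu=\sum_ir_i\nu_i,\qquad\nu_i=\sum_{k\geq1}\frac{q_i^k}{k}\,P(J_{i,1}+\cdots+J_{i,k}\in\cdot\,).
$$
The shapes enter the proof only through the next lemma.

\begin{lem}\label{levy}
Let $Z$ be a bounded nonnegative variable, let $I(y)=E[\min(Z,y)]$, and let $0<c\leq1$. Then
$$
\int P(Z<y)\big(I(y)-cy\big)\,\nu(dy)\leq R\,(c-1-\log c)\,E[Z].
$$
\end{lem}

\noindent{\bf Proof.} Denote the integrand by $\varphi(y)$, and note that $|\varphi(y)|\leq y$. It suffices to show, for each $i$, that $\int\varphi\,d\nu_i\leq(c-1-\log c)E[Z]$.

For $u>0$ put $\sigma=u/(u+m_i)$, and let $Y_u$ be the sum of $NB(1,1-\sigma)$ jumps $J_{i,k}$. This is a compound geometric variable with mean $u$. Let $\theta=m_iq_i/p_i$. Since $du/u=d\sigma/(\sigma(1-\sigma))$, we have $\int_0^\theta(1-\sigma)\sigma^k\,du/u=q_i^k/k$ for $k\geq1$. As $\varphi(0)=0$, it follows that
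\begin{equation}\label{mix}
\int\varphi\,d\nu_i=\int_0^\theta E[\varphi(Y_u)]\,\frac{du}{u}.
\end{equation}

The function $I$ is concave with $I(0)=0$. So $\alpha(y):=I(y)/y$ is continuous and nonincreasing on $(0,\infty)$, is at most $1$, and tends to $0$ at infinity. Fix $z\geq0$ and put $\bar y=E[Y_u\mid Y_u>z]$. By (\ref{nwue}) we have $\bar y\geq z+u$, and clearly $\bar y\,P(Y_u>z)\leq u$. Jensen's inequality gives
$$
E\big[(I(Y_u)-cY_u)1_{\{Y_u>z\}}\big]\leq P(Y_u>z)\,\bar y\,(\alpha(\bar y)-c)\leq u\,(\alpha(z+u)-c)_+.
$$
Integrate this against the law of $Z$ and insert it in (\ref{mix}):
$$
\int\varphi\,d\nu_i\leq\int_0^\infty E\big[(\alpha(Z+u)-c)_+\big]\,du=\int_0^\infty P(Z<y)(\alpha(y)-c)_+\,dy.
$$

For $c<v<1$, the set $\{\alpha>v\}$ is an interval $(0,y_v)$, possibly empty, and $vy_v=I(y_v)\leq E[Z]$. Hence
$$
\int_0^{y_v}P(Z<y)\,dy=y_v-I(y_v)=(1-v)y_v\leq\frac{1-v}{v}\,E[Z].
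$$
Finally, $(\alpha-c)_+=\int_c^11_{\{\alpha>v\}}\,dv$ and $\int_c^1(1-v)\,dv/v=c-1-\log c$. The lemma follows.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{main2}.} Let $(S_s)_{s\geq0}$ be the compound Poisson process with L\'{e}vy measure $\nu$, so that $S_1$ has the law of $S$. Put
$$
F_s(x)=P(S_s\leq x),\qquad g_s(x)=E[(x-S_s)_+],\qquad F=F_1(t),\quad g=g_1(t).
$$
Then $0<g\leq tF$. Consider the bounded Borel functions on $[0,t]$, extended by $0$ to $(-\infty,0)$, and the bounded operator
$$
Lf(x)=\int\big(f(x-y)-f(x)\big)\,\nu(dy).
$$
We have $E[f(x-S_s)]=e^{sL}f(x)$, $\partial_sF_s=LF_s$ and $\partial_sg_s=Lg_s$. For $s\in[0,1]$ and $x\in[0,t]$ we have $F_s(x)\geq P(S_1=0)>0$. Thus $\ell_s:=g_s\log F_s$, also extended by $0$, is continuously differentiable in $s$ in the supremum norm. Define
$$
\Phi(s)=E[\ell_{1-s}(t-S_s)],\qquad0\leq s\leq1.
$$
Then $\Phi(0)=g\log F$ and $\Phi(1)=0$. With $\tau=1-s$,
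$$
\Phi'(s)=E\big[(L\ell_\tau-\partial_\tau\ell_\tau)(t-S_s)\big].
$$

Fix $x\in[0,t]$ and let $\rho(y)=F_\tau(x-y)/F_\tau(x)$. With $0\log0=0$, the inequality $\log\rho\leq\rho-1$ gives
\begin{align*}
(L\ell_\tau-\partial_\tau\ell_\tau)(x)
&=\int\big[g_\tau(x-y)\log\rho(y)+g_\tau(x)(1-\rho(y))\big]\,\nu(dy)\\
&\leq\int(1-\rho(y))\big(g_\tau(x)-g_\tau(x-y)\big)\,\nu(dy).
\end{align*}
Let $Z$ have the conditional law of $x-S_\tau$ given $S_\tau\leq x$. Then
$$
P(Z<y)=1-\rho(y),\qquad E[Z]=\frac{g_\tau(x)}{F_\tau(x)},\qquad I(y)=\frac{g_\tau(x)-g_\tau(x-y)}{F_\tau(x)}.
$$
So Lemma \ref{levy} yields, for any $c\in(0,1]$,
$$
(L\ell_\tau-\partial_\tau\ell_\tau)(x)\leq R(c-1-\log c)g_\tau(x)+c\int y\big(F_\tau(x)-F_\tau(x-y)\big)\,\nu(dy).
$$
For $x<0$ both sides vanish. Put $x=t-S_s$ and take expectations. Since the increments are independent and stationary, the resulting right side does not depend on $s$. Integrating over $s\in[0,1]$, we obtain
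\begin{equation}\label{key}
g\log\frac1F\leq R(c-1-\log c)\,g+c\int y\big(F-F_1(t-y)\big)\,\nu(dy).
\end{equation}

We have $\int y\,\nu(dy)=\mu$, and the size-bias formula for compound Poisson variables gives
$$
\int yF_1(t-y)\,\nu(dy)=E[S1_{\{S\leq t\}}]=tF-g.
$$
So the integral in (\ref{key}) equals $g-(t-\mu)F$. This is at most $g\mu/t$, because $t\geq\mu$ and $F\geq g/t$. Dividing (\ref{key}) by $g$, we find
$$
\log\frac1F\leq R(c-1-\log c)+\frac{c\mu}{t}.
$$
The choice $c=(1+\mu/(Rt))^{-1}$ gives (\ref{total}).

For sharpness, let all jumps equal $w>t$ and let all $p_i=Rw/(Rw+\mu)$. Then $E[S]=\mu$ and $P(S\leq t)=(1+\mu/(Rw))^{-R}$. Let $w\downarrow t$. The last assertion of the theorem is the case $t=\kappa\mu$.\qed

\begin{rem}\label{open}
If $X_i=wNB(r_i,p_i)$ with a common weight $w$, then (\ref{prod}) holds for all shapes $r_i>0$. Indeed, $S$ is then a single chain with constant steps and $\Lambda=\sum_i(\mu_i/r_i)\Gamma_{r_i}$. In the proof of Lemma \ref{one}, log-concavity served only to make $h$ unimodal. This remains true for all shapes, because $V$ is self-decomposable and every self-decomposable law on $\mathbb R$ is unimodal (Yamazato, 1978). We have not proved (\ref{prod}) when the weights differ and some shape is below $1$. Our bound in that case is (\ref{total}), which is sharp for a prescribed total mean.
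\end{rem}

\end{document}
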